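\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hphi}{\hat{\phi}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\vol}{vol}

\title{Universal Metric Elicitation from a Near-Linear\\ Number of Comparisons}
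\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric elicitation learns how a user ranks classifiers by asking for pairwise comparisons. Its standard procedures are tailored to one family of metrics, query a ball of feasible rates, and need regularity conditions. We show that none of this structure is required. Let the feasible set be arbitrary, and let the metric be close to an arbitrary $N$-dimensional space of functions. We give a deterministic procedure that asks $\tO(N/\alpha)$ comparisons between feasible classifiers and ranks all of them by regret, up to a factor $1+\alpha$ and an additive error $\epsilon$. The dependence on $1/\epsilon$ is polylogarithmic, adversarial answers on close pairs are tolerated, and the bound is optimal up to logarithmic factors. In particular, $\tO(N)$ comparisons find an $\epsilon$-optimal classifier, where earlier bounds for general feasible sets were quadratic in $N$. The result covers every polynomial metric, and group-fair metrics under any restriction on the classifiers. It also shows that comparisons optimize smooth non-concave metrics at the same rate as numerical scores, up to logarithmic factors.
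\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{What must be true of a user's metric, and of the classifiers we can build, for a few comparisons to reveal what the user wants?} A physician may be unable to write down how she trades one kind of misdiagnosis against another, yet be quite able to choose between two diagnostic systems. \emph{Metric Elicitation (ME)} turns such choices into a performance metric. It was developed for linear and linear-fractional metrics \citep{hir19a,hir19b}, then for group-fair metrics \citep{hir20a}, and then for quadratic metrics \citep{hir20b}. The last of these works uses a number of queries proportional to the number of unknowns. It proposes to continue to polynomials of every degree, and through them to general human preferences.

Two obstacles stand in the way. The first is the \emph{feasible set}. These procedures measure slopes by moving along small spheres of predictive rates. No such sphere exists if the candidates are a pool of trained models, or deterministic classifiers evaluated on a finite sample, or classifiers that satisfy an exact fairness constraint.

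The second is the \emph{metric}. Already for cubics, comparisons need not determine the coefficients, since $r_1$ and $r_1+r_1^3$ give identical answers. Even the order is expensive to learn. The cubic $(r_1-a)^3-3w^2(r_1-a)$ answers like $r_1$ unless both points are within $2w$ of the unknown $a$, yet it falls by $4w^3$ in that interval. Ordering all pairs whose values differ by $\epsilon$ therefore takes $\Omega(\epsilon^{-1/3})$ queries.

We show that both obstacles disappear when accuracy is measured on a \emph{relative} scale. The regret of a classifier is its shortfall from the best feasible one. We ask the elicited metric to order two classifiers correctly whenever their regrets differ by more than a factor $1+\alpha$, plus a small $\epsilon$. This demands high precision among good classifiers and only coarse precision among poor ones. It is also what later use of the metric requires: under any constraint imposed afterwards, optimizing the elicited metric gives regret at most $1+\alpha$ times the best possible, plus $\epsilon$.

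Our procedure has two stages. The first asks any feasible comparison whose answer is still uncertain. On a general feasible set it can run out of such comparisons long before the metric is known. We show that when this happens \emph{the problem has become one-dimensional}: the metric is almost constant on the level sets of a single known function. This leaves $O(N/\epsilon)$ essentially different classifiers, where at the start there may have been exponentially many in $N$. The second stage ranks them by sorting a few short lists and inferring the rest.

Our contributions are as follows.
\begin{itemize}[leftmargin=12pt,itemsep=0pt]
\item We elicit any metric near any $N$-dimensional function space, on any feasible set, with $\tO(N/\alpha)$ comparisons and under adversarial feedback noise (Theorem~\ref{thm:main}).
\item We prove that this is optimal up to logarithmic factors, even for randomized procedures and noise-free linear metrics (Theorem~\ref{thm:lb}).
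\item We obtain guarantees for all polynomial metrics and for quadratic fairness metrics, with no regularity conditions (Corollary~\ref{cor:poly} and Section~\ref{sec:fair}).
\item We go beyond parametric families. For every convex symmetric class, a procedure that uses numerical scores can be replaced by one that uses almost as few comparisons, at a polynomial loss in accuracy (Theorem~\ref{thm:values}). For smooth metrics the loss is only logarithmic (Corollary~\ref{cor:smooth}).
\end{itemize}

\textbf{Paper Organization:} Section~\ref{sec:background} sets up the problem and Section~\ref{sec:proc} gives the procedure. Section~\ref{sec:fair} treats fairness and Section~\ref{sec:guar} states the guarantees. Sections~\ref{sec:related} and~\ref{sec:disc} discuss earlier work and open questions. Proofs are in the appendices.

\textbf{Notations.} We write $[k]=\{1,\dots,k\}$ and use $|\cdot|$ for the Euclidean norm. For a bounded function $f$ on a set $Y$, let $\osc_Y f=\sup_Y f-\inf_Y f$. We drop the subscript when $Y$ is the whole feasible set. The notation $\tO$ hides factors polylogarithmic in the dimension and in $1/\epsilon$.

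\section{Background}\label{sec:background}

Let $\Rcal$ be the set of \emph{feasible} classifiers, those that can be shown to the user and deployed. In $k$-class classification one usually identifies a classifier $h$ with its rates $r_i=\mathbb{P}(h(X)=i\mid Y=i)$, so that $\Rcal\subseteq[0,1]^k$. Here $\Rcal$ is any nonempty set.

A \emph{metric} is a bounded function $\phi:\Rcal\to\R$, with larger values preferred. Comparisons do not depend on scale, so we take $\osc\phi\le1$. The \emph{regret} of $r$ is
\[
\reg_\phi(r)=\sup_{\Rcal}\phi-\phi(r).
\]

\subsection{Metric Elicitation: Problem Setup}

We use the feedback model of \citet{hir20b}.

\begin{definition}[Oracle Query]
Given $r,r'\in\Rcal$, the oracle names one of them. If $|\phi(r)-\phi(r')|>\epsilon_\Omega$, it names the better one. Otherwise its answer is arbitrary and may depend on the entire history. The oracle is \emph{noise-free} if $\epsilon_\Omega=0$.
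\end{definition}

\begin{definition}[Accurate Elicitation]\label{def:acc}
A function $\hphi:\Rcal\to\R$ is \emph{$(\alpha,\epsilon)$-accurate} if, for all $r,r'\in\Rcal$,
\[
\hphi(r)\ge\hphi(r')\quad\Longrightarrow\quad \reg_\phi(r)\le(1+\alpha)\reg_\phi(r')+\epsilon .
\]
\end{definition}

A maximizer of such a $\hphi$ over any subset $\Rcal'$ has regret at most $(1+\alpha)\inf_{\Rcal'}\reg_\phi+\epsilon$. Over all of $\Rcal$ it is $\epsilon$-optimal, even when $\alpha=1$. At the other extreme, $\alpha=\epsilon$ orders every pair whose values differ by more than $2\epsilon$. We measure the number of queries, not running time.

\subsection{Families of Metrics}

A \emph{family} is a known linear space $V$ of bounded functions on $\Rcal$. Its dimension $N\ge1$ is always counted modulo constant functions. We make one assumption, which combines feedback noise and misspecification.

\begin{assumption}\label{as:main}
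There is $f\in V$ with $\osc(\phi-f)+\epsilon_\Omega\le\eta\le1/2$.
\end{assumption}

\begin{example}[Polynomial metrics]
Polynomials of degree at most $d$ in $k$ rates have $N\le\binom{k+d}{d}-1$. Degree two includes the Q-mean and distribution-matching metrics.
\end{example}

\begin{example}[Other features]
When rates are bounded away from zero, the logarithm of a weighted G-mean lies in the span of the functions $\log r_i$. Features may be discontinuous, such as the indicator that a rate meets a legal threshold. They may also describe latency or model size.
\end{example}

Fix a basis $\Phi=(\Phi_1,\dots,\Phi_N)$ of $V$ modulo constants and put $f_\theta=\inner{\theta}{\Phi}$. Then $\|\theta\|=\osc f_\theta$ is a norm on $\R^N$. Let $K_0$ be its unit ball. We may take the function in Assumption~\ref{as:main} to be $f=f_{\theta^*}$. Then $\|\theta^*\|\le3/2$, $|\reg_f-\reg_\phi|\le\eta$ everywhere, and
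\begin{equation}\label{eq:answer}
\text{if the oracle names $r$ over $r'$, then } f(r)\ge f(r')-\eta .
\end{equation}

\subsection{Tools}

Let $K\subset\R^N$ be a convex body with centroid $c$. For $v\in\R^N$, let $\sigma_K(v)$ be the standard deviation of $\inner{\theta}{v}$ when $\theta$ is uniform on $K$. We use three published facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item For $v\ne0$, the variable $\inner{\theta-c}{v}/\sigma_K(v)$ is negative with probability at least $1/e$, and its density is at most $1$ \citep[Lemmas 5.4 and 5.5]{lv07}.
\item Every $\theta\in K$ satisfies $|\inner{\theta-c}{v}|\le(N+1)\sigma_K(v)$ \citep[Theorem 4.1]{kls95}.
\item Every norm on $\R^n$ lies between $|\cdot|$ and $\sqrt n\,|\cdot|$ after a linear change of coordinates \citep{john48}.
\end{enumerate}

We also need to sort with an oracle that may be intransitive. Call a list $z_1,\dots,z_q$ \emph{$\tau$-sorted} if $f(z_j)\le f(z_i)+\tau$ whenever $i<j$. The following standard bound suffices; \citet{afhn16} give sharper ones.

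\begin{lemma}[Sorting]\label{lem:sort}
Any $q$ classifiers can be put in $\eta\lceil\log_2q\rceil$-sorted order with $O(q\log q)$ queries.
\end{lemma}

\section{Universal Metric Elicitation}\label{sec:proc}

The procedure has two parameters, a resolution $\zeta\in(0,1/2]$ and an integer $L\ge3$.

\subsection{Reducing to One Dimension}

We keep a convex body $K$ of candidate parameters, starting from $K=2K_0$. Let $c$ be its centroid. Call a pair $r,r'\in\Rcal$ \emph{informative} if $v=\Phi(r)-\Phi(r')$ satisfies
\begin{equation}\label{eq:inform}
\sigma_K(v)>10\,\big(|\inner{c}{v}|+2\zeta\big).
\end{equation}
While an informative pair exists, we query it. If the oracle names $r$, we replace $K$ by
\begin{equation}\label{eq:cut}
K\cap\{\theta: f_\theta(r)\ge f_\theta(r')-2\zeta\},
\end{equation}
and symmetrically if it names $r'$. When no informative pair is left, we divide $\Rcal$ into \emph{cells} according to the value of $\lfloor f_c(r)/\zeta\rfloor$.

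\begin{prop}[Reduction to one dimension]\label{prop:cells}
If $\eta\le\zeta$, this stage stops after at most $4N\ln(2/\zeta)$ queries. There are at most $3/\zeta$ nonempty cells, and $f$ varies by at most $61N\zeta$ on each.
\end{prop}

The reason is that two classifiers in one cell are tied under $f_c$. If candidates disagreed substantially about them, they would form an informative pair. The proposition does not say that $f_c$ puts the cells in the right order, and in general it does not. That is the task of the second stage.

\subsection{Ranking the Cells}

Let $X$ contain one representative of each cell, and let $n\le N$ be the dimension of $V$ restricted to $X$. If $n=0$, then $f$ is constant on $X$ and there is nothing to rank, so suppose $n\ge1$. By (F3), we can choose features $\Psi:X\to\R^n$ spanning the restricted family such that
\begin{equation}\label{eq:john}
|w|\le\osc_X\inner{w}{\Psi}\le\sqrt n\,|w|\qquad\text{for all }w\in\R^n .
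\end{equation}
For a finite list $E$ of vectors, put $A_E=\zeta^2I+\sum_{u\in E}uu^T$. Say that $E$ \emph{controls} $v$ if $v^TA_E^{-1}v\le1$. A linear function that is small on $E$ is then small on $v$.

\textbf{The scan.} We thin a list of points of $X$ to a \emph{chain} $b_1,b_2,\dots$, using no queries. Start with $L$ empty \emph{layers} $E_1,\dots,E_L$, and keep the first entry as $b_1$. For each later entry $z$, let $b_t$ be the last point kept and let $v=\Psi(b_t)-\Psi(z)$.
\begin{itemize}[leftmargin=12pt,itemsep=0pt]
\item If every layer controls $v$, discard $z$.
\item Otherwise keep $z$ as $b_{t+1}$, and append $v$ to the first layer that does not control it.
\end{itemize}
The chain \emph{covers $x\in X$ at $b_t$} if every layer, as it stood just after $b_t$ was kept, controls $\Psi(b_t)-\Psi(x)$. Discarded entries do not change the layers, so this relation depends only on the chain. Put
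\begin{equation}\label{eq:params}
D=2n\log_2(2n/\zeta^2),\qquad p=\lfloor LD\rfloor+1,\qquad q=\lceil 8p\log_2(2p)\rceil .
\end{equation}

\begin{lemma}[Chains determine regret]\label{lem:scan}
For any list, the chain has at most $p$ points and covers every entry of the list. If the list is $\tau$-sorted and the chain covers $x\in X$ at $b$, then
\[
|f(x)-f(b)|\le\frac{\reg_f(b)}{L}+2\zeta+2\sqrt D\,\tau .
\]
\end{lemma}

This is the source of the relative guarantee. The drops in value along the chain above $b$ add up to at most the regret of $b$, and some layer receives at most a $1/L$ share of them. The point $x$ need never have been shown to the oracle. The next lemma says that many such points are covered.

\begin{lemma}[Halving]\label{lem:half}
Every nonempty $U\subseteq X$ has a list of $q$ of its points, with repetitions allowed, such that for every ordering of the list, the resulting chain covers at least half of $U$.
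\end{lemma}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\underline{\textbf{Algorithm 1: Universal Metric Elicitation}}\\[2pt]
\textbf{Input:} $\Rcal$, $V$, $\alpha$, $\epsilon$, and the oracle. Set $\zeta=\epsilon/(400N)$, $L=\lceil2/\alpha\rceil+1$, $K=2K_0$.
\begin{enumerate}[label=\arabic*:,leftmargin=20pt,itemsep=0pt,topsep=3pt]
\item While some pair satisfies \eqref{eq:inform}, query it and update $K$ by \eqref{eq:cut}.
\item Form the cells and the representatives $X$. Set $U=X$.
\item While $U\ne\varnothing$, take a list from Lemma~\ref{lem:half}, sort it by Lemma~\ref{lem:sort}, and scan it. Remove each covered $x$ from $U$, and record a point at which it is covered as its \emph{anchor}.
\item Sort all anchors by Lemma~\ref{lem:sort}.
\end{enumerate}
\textbf{Output:} $\hphi(r)=-j$, where the representative of the cell of $r$ has the $j$-th anchor.
}}
\end{center}

The output has the form $\hphi=\psi\circ f_c$, a member of the family followed by a univariate step function.

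\textbf{Technical novelty.} Cutting through a centroid is classical. Inferring many comparisons from one sorted sample is the method of \citet{klmz17}. Neither suffices alone: the first can stall, and the second needs $\log|\Rcal|$ rounds, which can be of order $N$. The new points are that a stalled first stage leaves only $O(\log(N/\epsilon))$ rounds for the second, and that layered chains determine every regret up to a factor close to one, even under adversarial answers.

\section{Eliciting Fairness Metrics}\label{sec:fair}

Suppose there are $m$ protected groups. Describe a classifier by its overall rates $r$ and its group rates $r^1,\dots,r^m$. \citet{hir20b} elicit costs of the form
\[
(1-\lambda)\inner{a}{\mathbf 1-r}+\frac\lambda2\sum_{u<v}(r^u-r^v)^TB^{uv}(r^u-r^v),
\]
which trade error against disparities between groups. Their procedure uses a separate randomized classifier for each group, holds some groups at the uniformly random classifier, and moves the others on a sphere.

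These costs are linear in $(1-\lambda)a$ and in the symmetric matrices $\lambda B^{uv}$. Their negatives therefore lie in a family of dimension
\[
N\le k+\binom m2\binom{k+1}2 .
\]
By Theorem~\ref{thm:main} below, Algorithm~1 elicits them with $\tO(m^2k^2/\alpha)$ queries on any feasible set. The groups may overlap. The classifiers may be deterministic and may be forbidden to use group membership. We can also let $\Rcal$ contain only classifiers that meet given accuracy and parity requirements, so that no unacceptable system is ever deployed in an A/B test. Higher-order penalties need only a larger $V$.

\section{Guarantees}\label{sec:guar}

Throughout, $\ell=\log_2(2N/\epsilon)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $\Rcal$ be any set, $V$ any family of dimension at most $N$, and $0<\epsilon\le\alpha\le1$. Suppose Assumption~\ref{as:main} holds with
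\[
\eta\le\frac{c_0\,\epsilon}{N+\ell^3}.
\]
Then Algorithm~1 returns an $(\alpha,\epsilon)$-accurate metric after
\[
O\Big(N\ell+\frac n\alpha\,\ell^2\log^2\frac{2n\ell}{\alpha}\Big)=\tO\Big(\frac N\alpha\Big)
\]
queries, where $n\in[N]$ is any upper bound on the dimension of $V$ restricted to the representatives.
\end{theorem}

The implied constant is absolute. No radius, margin, smoothness parameter or lower bound on gradients enters. Taking $\alpha=1$ finds an $\epsilon$-optimal classifier with $\tO(N)$ queries. Taking $\alpha=\epsilon$ ranks all classifiers to additive error $2\epsilon$ with $\tO(N/\epsilon)$ queries. Both bounds, and the range between them, are optimal up to logarithmic factors.

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lb}
Consider randomized procedures that return an $(\alpha,\epsilon)$-accurate metric with probability at least $2/3$ for every linear metric, given a noise-free oracle.
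\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For $N\ge2$ and $\epsilon\le1/36$, there is a finite $\Rcal\subset\R^N$ on which at least $\frac{N-1}{2}\log_2\frac1{9\epsilon}-1$ queries are needed, for every $\alpha$.
\item Let $\alpha\le1/32$, $\epsilon\le\alpha/3$, $T=\lfloor\ln(\alpha/\epsilon)/(32\alpha)\rfloor$ and $N\ge67\ln(2T)$. There is a finite $\Rcal\subset\R^N$ on which $\Omega(NT/\log(2T))$ queries are needed.
\end{enumerate}
\end{theorem}

In the setting of \citet{hir20b}, classifiers can be randomized and $\Rcal$ is convex. The second stage is then much cheaper.

\begin{corollary}[Polynomial metrics]\label{cor:poly}
Let $\Rcal\subseteq[0,1]^k$ be convex and let $V$ consist of polynomials of degree at most $d$. The representatives can be chosen so that Theorem~\ref{thm:main} holds with $n\le d$. For the family of all such polynomials, the number of queries is
\[
O\Big(\binom{k+d}{d}\,\ell\Big)+\tO(d/\alpha).
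\]
\end{corollary}

Thus the query count that \citet{hir20b} propose for higher-order polynomials is attainable, in the sense of Definition~\ref{def:acc}, for every polynomial. This includes those whose coefficients cannot be identified.

If only the best classifier is wanted, the dependence on $\epsilon$ can be made to match Theorem~\ref{thm:lb}(a) exactly, at a higher cost in $N$.

\begin{corollary}[Optimal dependence on $\epsilon$]\label{cor:singlelog}
For any $\Rcal$, any $\phi\in V$ and a noise-free oracle, an $\epsilon$-optimal classifier can be found with $O(N^3\log^4(2N)\cdot\ell)$ queries.
\end{corollary}

ME asks for comparisons because people give unreliable numerical scores. The next result bounds what this choice can cost, for classes that need not be parametric.

\begin{theorem}[\textbf{Comparisons Replace Scores}]\label{thm:values}
Let $\Fcal=-\Fcal$ be a convex class of functions $\Rcal\to[-\frac12,\frac12]$. Suppose a deterministic procedure finds a $\delta$-optimal classifier for every $\phi\in\Fcal$ from at most $N-1$ adaptively chosen exact values of $\phi$. If $0<\epsilon\le\alpha\le1$ and $2\delta+\epsilon_\Omega\le c_0\epsilon/(N+\ell^3)$, then $\tO(N/\alpha)$ comparisons elicit an $(\alpha,\epsilon)$-accurate metric for every $\phi\in\Fcal$.
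\end{theorem}

Some condition on $\Fcal$ is necessary. On $\{0,1,\dots,M\}$, let $\phi_j$ equal $1/2$ at $j$, equal $-j/(2M)$ at $0$, and vanish elsewhere. One value reveals $j$, but finding it takes $\Omega(M)$ comparisons. For smooth metrics, the factor $N$ lost in accuracy can be avoided.

\begin{corollary}[Smooth metrics]\label{cor:smooth}
Fix $k$ and $s>0$. Let $\Rcal\subseteq[0,1]^k$ be arbitrary, and suppose $\phi$ extends to a function on $[0,1]^k$ with H\"older norm of order $s$ at most $1$. With a noise-free oracle, $\tO(\epsilon^{-k/s})$ comparisons find an $\epsilon$-optimal classifier.
\end{corollary}

On the full cube, $\Omega(\epsilon^{-k/s})$ queries are needed even when the oracle reports exact values \citep{novak88}.

\section{Related Work}\label{sec:related}

\citet{hir19a,hir19b,hir20a,hir20b} recover the coefficients of a metric. For quadratics, \citet{hir20b} use $O(k^2\log(1/\epsilon))$ queries, given a feasible ball and non-vanishing gradients, and they sketch a recursion for higher degrees. Coefficient recovery is a stronger conclusion than ours where it is possible, but it is impossible in our generality. We guarantee the ranking and the decisions based on it.

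The closest work technically is the theory of inference dimension of \citet{klmz17}, developed for actively learning halfspaces with comparisons. \citet{ztg23} adapt it to finding a near-best item under a linear utility, and \citet{cohen25} to linear optimization over arbitrary finite sets. Such methods find a best item with $\tO(N\log|\Rcal|)$ comparisons. This is already near-linear for pools of polynomial size. For a general feasible set it gives $\tO(N^2)$ after discretization. Theorem~\ref{thm:main} removes the factor $\log|\Rcal|$, ranks the entire set, and allows misspecification.

For example, let $\Rcal\subseteq\{0,1\}^N$ and let the objective be linear with integer weights of magnitude at most $W$. \citet{cohen25} find an exact optimum with $O(NW\log(NW))$ comparisons, or with $\tO(N^2)$ comparisons for arbitrary real weights. Theorem~\ref{thm:main}, with $\alpha=1$ and $\epsilon=1/(2NW)$, uses $N\,\mathrm{polylog}(NW)$.

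Our first stage belongs to the polyhedral tradition in preference elicitation \citep{toubia04,wei26}. Fast rates for linear utilities are known when queries can be synthesized in feature space \citep{ge24}. \citet{ge24} point to the difficulty of realizing such queries as actual items, a step that we avoid. \citet{jn11} rank embedded items with few comparisons on average, and show that the worst case requires many. Optimization from comparisons is well developed under convexity \citep{sx26,rm26}, and \citet{mv16} study global optimization through rankings.

Several ingredients of the second stage come from elsewhere. The determinant bound is the usual one in linear bandits \citep{aps11}. Lemma~\ref{lem:half} is a sample compression argument \citep{lw86}, used in the manner of \citet{clarkson95}. The layers resemble bundles of spanners in graph sparsification \citep{kx16}. Theorem~\ref{thm:values} uses Smolyak's lemma on linear recovery \citep[see][]{bakhvalov71}.

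\section{Discussion}\label{sec:disc}

A number of comparisons nearly linear in the number of unknowns suffices for every linear family of metrics and every feasible set. The geometry and regularity used by earlier procedures are needed for finer goals, such as recovering coefficients, and not for choosing classifiers well.

\textbf{Advantages:} Every query compares two members of $\Rcal$. The elicited metric remains valid when $\Rcal$ is later restricted. Random mistakes are easy to add. If each answer on a pair with gap above $\epsilon_\Omega$ is correct with probability at least $2/3$ given the past, then majority votes over $O(\log(Q/\delta))$ repetitions simulate $Q$ queries with failure probability at most $\delta$.

\textbf{Limitations:} Our bounds concern queries, and we report no experiments. Searching $\Rcal$ for an informative pair can be computationally hard, as can maximizing a known quadratic metric. The output is $\psi\circ f_c$, which need not belong to $V$, and it carries no guarantee outside $\Rcal$.

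\textbf{Future Work:} Two gaps remain. For $\alpha=1$, Theorems~\ref{thm:main} and~\ref{thm:lb} differ by logarithmic factors, and we do not know whether $O(N\log(N/\epsilon))$ queries always suffice. Also, Theorem~\ref{thm:main} tolerates $\eta$ of about $\epsilon/N$. Omitting the first stage raises this to about $\epsilon/\sqrt N$ but multiplies the queries by $N$ (Remark~\ref{rem:noise}). The latter tolerance is essentially the best possible with polynomially many queries, even numerical ones \citep{du20,lsw20}. We do not know whether $\tO(N)$ comparisons can achieve it.

\appendix

\section{The Elicitation Procedure (Proofs of Sections~\ref{sec:background} and~\ref{sec:proc})}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
Place the items at the leaves of a binary tree of depth $\lceil\log_2q\rceil$. Each internal node holds the oracle's choice between the items held by its children. If only one child holds an item, the node holds that item. Repeatedly output the item at the root, delete it, and replay the matches on its path. This uses at most $q+q\lceil\log_2q\rceil$ queries, and none if $q=1$.

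By \eqref{eq:answer} and induction on $j$, the item at a node of height $j$ has $f$-value within $j\eta$ of the best remaining item below that node. So each output is within $\eta\lceil\log_2q\rceil$ of the best item not yet output.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
The body $K$ always contains $\theta^*+\zeta K_0$. This holds at the start because $\|\theta^*\|+\zeta\le2$. If the oracle names $r$ over $r'$ and $\|\theta-\theta^*\|\le\zeta$, then \eqref{eq:answer} gives
\[
f_\theta(r)-f_\theta(r')\ge-\eta-\zeta\ge-2\zeta,
\]
so the cut \eqref{eq:cut} keeps $\theta$.

Consider an informative pair, labeled so that the oracle names $r$. Let $Z=\inner{\theta-c}{v}/\sigma_K(v)$ for $\theta$ uniform on $K$. If $Z<-1/10$, then \eqref{eq:inform} gives
\[
\inner{\theta}{v}<\inner cv-\sigma_K(v)/10<-2\zeta,
\]
and $\theta$ is removed. By (F1) this has probability at least $1/e-1/10>1/4$. After $Q$ queries, therefore,
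\[
\vol(\zeta K_0)\le(3/4)^Q\vol(2K_0),
\]
and $Q\le N\ln(2/\zeta)/\ln(4/3)\le4N\ln(2/\zeta)$.

Since $\osc f_c\le2$, there are at most $2/\zeta+2\le3/\zeta$ nonempty cells. Let $r,r'$ share a cell and put $v=\Phi(r)-\Phi(r')$. Then $|\inner cv|\le\zeta$. The pair is not informative, so $\sigma_K(v)\le30\zeta$. Applying (F2) to $\theta^*\in K$,
\[
|f(r)-f(r')|\le|\inner cv|+(N+1)\sigma_K(v)\le(30N+31)\zeta\le61N\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
\emph{Length.} By \eqref{eq:john}, every difference $v=\Psi(x)-\Psi(x')$ has $|v|\le\sqrt n$. A vector $v$ is appended to a layer $E$ only if $v^TA_E^{-1}v>1$. Doing so multiplies $\det A_E$ by $1+v^TA_E^{-1}v>2$. If a layer holds $j$ vectors, the arithmetic--geometric mean inequality for its eigenvalues gives
\[
2^j\le\frac{\det A_E}{\zeta^{2n}}\le\Big(1+\frac j{\zeta^2}\Big)^n .
\]
With $y=j/n$, this yields
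\[
2^y\le(1+y)\frac n{\zeta^2}\le2^{1+y/2}\frac n{\zeta^2},
\]
so $j\le D$. Each kept point after the first adds one vector to one layer. The chain therefore has at most $p$ points.

\emph{Coverage.} A discarded entry is covered at the last point kept before it. A kept entry is covered at itself.

\emph{Accuracy.} On $X$, write $f=\inner w\Psi+\text{const}$. By \eqref{eq:john}, $|w|\le3/2$. Suppose $x$ is covered at $b=b_t$. Put $\mu_i=\min_{j\le i}f(b_j)$. The chain is a subsequence of a $\tau$-sorted list, so
\[
\mu_i\le f(b_i)\le\mu_i+\tau .
\]
For $v_i=\Psi(b_i)-\Psi(b_{i+1})$ we can thus write
\[
\inner w{v_i}=\delta_i+e_i,\qquad \delta_i=\mu_i-\mu_{i+1}\ge0,\qquad|e_i|\le\tau .
\]
The $\delta_i$ telescope:
\[
\sum_{i<t}\delta_i=f(b_1)-\mu_t\le\reg_f(b_t)+\tau .
\]
Just after $b_t$ was kept, the $L$ layers partitioned $v_1,\dots,v_{t-1}$. So one layer $E$, with index set $I$, has $\sum_{i\in I}\delta_i\le(\reg_f(b_t)+\tau)/L$. This layer controls $v=\Psi(b_t)-\Psi(x)$, and $|I|\le D$. By Cauchy--Schwarz and the triangle inequality,
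\begin{align*}
|f(b_t)-f(x)|=|\inner wv|\le\sqrt{w^TA_Ew}
&\le\zeta|w|+\Big(\sum_{i\in I}(\delta_i+e_i)^2\Big)^{1/2}\\
&\le2\zeta+\frac{\reg_f(b_t)+\tau}{L}+\sqrt D\,\tau .
\end{align*}
The claim follows because $D\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Draw $z_1,\dots,z_q$ independently and uniformly from $U$. Fix an ordered tuple of at most $p$ distinct indices. Call it \emph{bad} if its points form a chain (the scan keeps all of them), this chain covers fewer than half of the points of $U$, and it covers every other $z_i$.

Condition on the points in the tuple. At least $q-p$ other points remain, and they are independent and uniform. So the tuple is bad with probability at most $2^{p-q}$. There are at most $(q+1)^p$ tuples. Since $\log_2(2p)\le p$, we have $q+1\le10p^2$, and hence
\[
p\log_2(q+1)+p+1\le6p\log_2(2p)<q .
\]
Thus with probability more than $1/2$ no tuple is bad. Fix such a sample. For any ordering of it, the chain is given by one of these tuples and covers the whole sample, by Lemma~\ref{lem:scan}. It is not bad, so it covers at least half of $U$.
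\end{proof}

\section{Elicitation Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0\le1/400$, so that $\eta\le\zeta$. If $V$ is constant on $X$, give all representatives the same anchor. Otherwise we may take $n$ to be the exact restricted dimension, since the query bound increases with $n$. From \eqref{eq:params} and $\alpha\ge\epsilon$,
\[
D=\Theta(n\ell),\qquad p=\Theta(n\ell/\alpha),\qquad q=O(p\log p),\qquad\log q=O(\ell).
\]

\emph{Queries.} By Proposition~\ref{prop:cells}, Line~1 uses $O(N\ell)$ queries, and $M=|X|\le3/\zeta$. By Lemma~\ref{lem:half}, Line~3 has at most $\log_2(2M)=O(\ell)$ rounds, whatever the oracle answers. Each costs $O(q\log q)=O(p\log^2p)$ queries. The number of anchors is $P\le p\log_2(2M)$, so Line~4 costs $O(P\log P)=O(p\ell\log p)$. The total is $O(N\ell+p\ell\log^2p)$, as stated.

\emph{Accuracy.} Put
\[
\tau=\eta\lceil\log_2q\rceil,\qquad\tau'=\eta\lceil\log_2P\rceil,\qquad\xi=63N\zeta+2\sqrt D\,\tau .
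\]
Let $r\in\Rcal$, and let $b$ be the anchor of its representative. Proposition~\ref{prop:cells} and Lemma~\ref{lem:scan} give
\begin{equation}\label{eq:anchor}
|\reg_f(r)-\reg_f(b)|\le\reg_f(b)/L+\xi .
\end{equation}
Suppose $\hphi(r)\ge\hphi(r')$, and let $b'$ be the anchor for $r'$. Then $b$ equals or precedes $b'$ in Line~4, so $\reg_f(b)\le\reg_f(b')+\tau'$. Using \eqref{eq:anchor} for $r$ and then for $r'$,
\begin{align*}
\reg_f(r)&\le\Big(1+\frac1L\Big)\big(\reg_f(b')+\tau'\big)+\xi\\
&\le\frac{L+1}{L-1}\big(\reg_f(r')+\xi\big)+2\tau'+\xi
\le(1+\alpha)\reg_f(r')+3\xi+2\tau' .
\end{align*}
Replacing $\reg_f$ by $\reg_\phi$ adds at most $3\eta$. The total additive error is therefore at most
\[
189N\zeta+6\sqrt D\,\tau+2\tau'+3\eta\le\frac\epsilon2+C\eta\sqrt{N\ell^3}
\]
for an absolute constant $C$. Since $\sqrt{N\ell^3}\le N+\ell^3$, this is at most $\epsilon$ when $c_0\le1/(2C)$.
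\end{proof}

\begin{remark}[Tolerating more noise]\label{rem:noise}
Omit Line~1, and choose features satisfying \eqref{eq:john} on all of $\Rcal$. Let $X$ be a maximal set of classifiers whose features are more than $\zeta$ apart, and represent each classifier by a nearest member of $X$. This changes $f$ by at most $2\zeta$. A volume comparison gives $|X|\le(1+2\sqrt N/\zeta)^N$. The proof above applies with $O(N\ell)$ rounds, and still $\log P=O(\ell)$. The condition $\eta\le\zeta$ is no longer used. So $\tO(N^2/\alpha)$ queries suffice whenever $\eta\le c_1\epsilon/\sqrt{N\ell^3}$, for an absolute constant $c_1>0$.
\end{remark}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
Let $\rho=3\sqrt\epsilon\le1/2$. Let $\Rcal$ be a maximal subset of the unit sphere in $\R^N$ with pairwise distances at least $\rho$. The caps of chordal radius $\rho$ around its points cover the sphere, and each has normalized measure at most $\rho^{N-1}$. Hence $|\Rcal|\ge(9\epsilon)^{-(N-1)/2}$.

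Choose $\theta$ uniformly from $\Rcal$ and let $\phi(r)=\inner\theta r/2$, with ties broken by a fixed rule. Every $r\ne\theta$ has regret $|r-\theta|^2/4>\epsilon$. So $\theta$ is the unique maximizer of any accurate $\hphi$. For each value of its random seed, a procedure with $Q$ queries has at most $2^Q$ outputs. Its success probability is thus at most $2^Q/|\Rcal|$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(b)]
We construct many pairs, each of which can be reversed without changing any other comparison.

\emph{The feasible set.} The hypotheses give $T\ge1$. Let $d_0=\lceil64\ln(2T)\rceil$. There are unit vectors $u_1,\dots,u_T\in\R^{d_0}$ with $|\inner{u_i}{u_j}|\le1/4$ for $i\ne j$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-d_0/32}\le1/(2T^2)$. Put
\[
J=\Big\lfloor\frac N{d_0+1}\Big\rfloor\ge\frac{N}{134\ln(2T)},\qquad t_i=(1+32\alpha)^{-i}\quad(i\in[T]).
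\]
By the choice of $T$, $\alpha t_i\ge\epsilon$ for every $i$.

The parameter consists of $J$ blocks $(s_h,w_h)\in\R\times\R^{d_0}$, which use at most $N$ coordinates. Let $S_h=\sum_{h'<h}s_{h'}$. The feasible set has a point $o$ of cost $0$ and, for $h\in[J]$ and $i\in[T]$, points $a_{hi}$ and $b_{hi}$ with
\[
\mathrm{cost}(a_{hi})=S_h+t_is_h,\qquad
\mathrm{cost}(b_{hi})=S_h+t_is_h+8\alpha t_i\big(s_h-\inner{w_h}{u_i}\big).
\]
Each cost is linear in the parameter. Identifying a point with its coefficient vector makes $\phi=-\mathrm{cost}$ a linear metric on a finite subset of $\R^N$.

\emph{The metrics.} Define $\phi_h$ by $s_h=1/2$, $s_{h'}=\epsilon/J$ for $h'\ne h$, and $w_{h'}=0$ for all $h'$. Define $\phi_{hj}$ in the same way, except that $w_h=u_j$. Under each of these metrics, in every block $h'$,
\[
\mathrm{cost}(b_{h'i})=S_{h'}+t_is_{h'}(1+\beta)\qquad\text{with }\beta\in[4\alpha,12\alpha].
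\]
The one exception is that $\beta=-8\alpha$ for $b_{hj}$ under $\phi_{hj}$. Since $\alpha\le1/32$, we have $1+12\alpha<(1-8\alpha)(1+32\alpha)$. It follows that all the $\phi_h$ induce the same strict order. It begins with $o$ and continues through blocks $1,\dots,J$, where block $h'$ is ordered as
\[
a_{h'T},\ b_{h'T},\ a_{h',T-1},\ b_{h',T-1},\ \dots,\ a_{h'1},\ b_{h'1}.
\]
The order of $\phi_{hj}$ differs only by exchanging the neighbors $a_{hj}$ and $b_{hj}$. All costs lie in $[0,1]$, and regret equals cost.

\emph{Every pair must be queried.} Write $a=a_{hj}$ and $b=b_{hj}$. Under both $\phi_h$ and $\phi_{hj}$ we have $S_h\le\epsilon$, and
\begin{align*}
\reg_{\phi_h}(b)-(1+\alpha)\reg_{\phi_h}(a)&=\tfrac72\alpha t_j-\alpha S_h>\epsilon,\\
\reg_{\phi_{hj}}(a)-(1+\alpha)\reg_{\phi_{hj}}(b)&\ge\tfrac72\alpha t_j-\alpha S_h>\epsilon .
\end{align*}
So accuracy forces $\hphi(a)>\hphi(b)$ under $\phi_h$, and $\hphi(b)>\hphi(a)$ under $\phi_{hj}$. With the same seed, the two runs coincide unless the pair $\{a,b\}$ is queried. Both succeed with probability at least $2/3$, so under the common order this pair is queried with probability at least $1/3$. Summing over the $JT$ pairs, the expected number of queries under that order is at least $JT/3$.
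\end{proof}

\section{Consequences of the Elicitation Guarantee}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Pick one point in the lowest nonempty cell and one in the highest. The segment between them lies in $\Rcal$. By the intermediate value theorem for $f_c$, it meets every cell. Choose the representatives on this segment. There, members of $V$ are univariate polynomials of degree at most $d$, so $n\le d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:singlelog}]
We may assume $\epsilon\le1$ and $\phi=f_{\theta^*}$ with $\|\theta^*\|\le1$. Let $\kappa=1/(2N)$. For nonempty $Y\subseteq\Rcal$, define the norm
\[
\|\theta\|_Y=\max\{\osc_Yf_\theta,\ \kappa\epsilon\|\theta\|\}.
\]
Start with $Y=\Rcal$ and repeat the following step. Run Algorithm~1 on $Y$ with both accuracy parameters equal to $\kappa/4$, at a cost of $O(N^2\log^4(2N))$ queries. Let $Y_1\subset\dots\subset Y_P=Y$ be the nonempty superlevel sets of the output $\hphi$, and let $Y_0=\varnothing$. Let $t\ge1$ be the least index with
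\[
\|\theta\|_{Y_t}\ge\kappa\|\theta\|_Y\quad\text{for all }\theta .
\]
If $t=1$, output any point of $Y$. Otherwise replace $Y$ by $Y_{t-1}$.

\emph{Correctness.} Suppose $\sup_Y\phi=\sup_\Rcal\phi$, as holds initially, and put $\omega=\osc_Y\phi$. If $\omega\le\epsilon$, every point of $Y$ and of all later sets is $\epsilon$-optimal. Suppose instead that $\omega>\epsilon$. The oracle also answers according to $\phi/\omega$, so Theorem~\ref{thm:main} gives, on $Y$,
\[
\hphi(r)\ge\hphi(r')\quad\Longrightarrow\quad\phi(r')\le\phi(r)+\kappa\omega/2 .
\]
Moreover $\|\theta^*\|_{Y_t}\ge\kappa\omega>\kappa\epsilon\|\theta^*\|$, so $\osc_{Y_t}\phi\ge\kappa\omega$. Each $r'\in Y\setminus Y_{t-1}$ has $\hphi(r')\le\hphi(r)$ for all $r\in Y_t$. Hence
\[
\phi(r')\le\inf_{Y_t}\phi+\kappa\omega/2\le\sup_Y\phi-\kappa\omega/2 .
\]
Thus $t>1$, and $Y_{t-1}$ has the same supremum as $Y$.

\emph{Number of steps.} Let $B\subseteq B'$ be the unit balls of $\|\cdot\|_Y$ and $\|\cdot\|_{Y_{t-1}}$. By the minimality of $t$, some $\theta\in B'$ has $\|\theta\|_Y>2N$. Let $A$ be the $(N-1)$-dimensional volume of the orthogonal projection of $B$ along $\theta$. The longest chord of $B$ parallel to $\theta$ passes through the origin, so $\vol B\le2|\theta|A/\|\theta\|_Y\le|\theta|A/N$. The length of the chord of $B'$ parallel to $\theta$ is a nonnegative concave function on this projection, and is at least $2|\theta|$ at the origin. So $\vol B'\ge2|\theta|A/N\ge2\vol B$. All these unit balls lie between $K_0$ and $K_0/(\kappa\epsilon)$. Therefore $Y$ is replaced at most $N\log_2(2N/\epsilon)=N\ell$ times.
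\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Run the numerical procedure on the zero function, which belongs to $\Fcal$. Let $r^{(1)},\dots,r^{(N)}$ list its queries and its output, with repetitions if necessary. Put $z(\phi)=(\phi(r^{(i)}))_{i\in[N]}$. If $\phi\in\Fcal$ and $z(\phi)=0$, the procedure runs on $\phi$ exactly as on zero and returns a point of value $0$. Hence $\sup\phi\le\delta$.

The set $C=z(\Fcal)$ is convex and symmetric, so $0$ is in its relative interior. For fixed $r\in\Rcal$, the function
\[
u_r(y)=\sup\{\phi(r):\phi\in\Fcal,\ z(\phi)=y\}
\]
is finite and concave on $C$, and $u_r(0)\le\delta$. Let $a(r)$ be a supergradient at $0$. Then $\phi(r)\le\delta+\inner{a(r)}{z(\phi)}$ for every $\phi\in\Fcal$. Applying this also to $-\phi$,
\[
|\phi(r)-\inner{a(r)}{z(\phi)}|\le\delta\qquad\text{for all }r\in\Rcal,\ \phi\in\Fcal .
\]
The functions $r\mapsto\inner{a(r)}{y}$ with $y\in C$ are therefore bounded, and they span a family of dimension at most $N$. Assumption~\ref{as:main} holds for this family with $\eta=2\delta+\epsilon_\Omega$. Now apply Theorem~\ref{thm:main}.
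\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $V$ be the polynomials of degree at most $\lceil s\rceil$, so that $N$ is bounded in terms of $k$ and $s$. Divide $[0,1]^k$ into cubes of side $h$. By Taylor's theorem, on each cube there is $f\in V$ with $\osc(\phi-f)\le C_{k,s}h^s$. Choose $1/h$ to be the least positive integer with $C_{k,s}h^s\le c_0\epsilon/(N+\ell^3)$. There are then $\tO(\epsilon^{-k/s})$ cubes.

Apply Theorem~\ref{thm:main} with $\alpha=1$ to each nonempty intersection of $\Rcal$ with a cube. This finds a classifier that is $\epsilon$-optimal within the intersection, using $\mathrm{polylog}(1/\epsilon)$ queries. One further comparison per cube selects the best of these classifiers, which is $\epsilon$-optimal in $\Rcal$.
\end{proof}

\end{document}
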